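\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Uh}{\widehat U}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the Finite-Type Recovery Theorem\\ for Co-Typing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{seror} shows that spectral clustering of a revealed-preference similarity matrix recovers a fixed number of latent types, up to a vanishing fraction of agents. The hypotheses are that no type share vanishes, that the matrix is close on average to a type-level kernel, and that this kernel satisfies a contrast-rank condition. We give a short proof of all three parts of that theorem, under the same hypotheses and with the same rates. It uses nothing beyond the spectral theorem and the singular value decomposition. The main simplification is in the clustering step, where the usual argument through separated centres is replaced by the fact that an average is at most a maximum.
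\end{abstract}

\section{Introduction}

The recovery of preference types from a co-typing kernel takes very little linear algebra. \citet{seror} builds the kernel by repeatedly splitting consumers into jointly rationalisable groups and recording how often each pair lands together. The main theorem of that paper, Theorem~4, has three parts. A contrast-rank condition characterises when the centred oracle kernel is positive definite on the space that encodes the types. If the condition holds, no type share vanishes, and the realised kernel approximates the oracle on average, then the leading eigenvectors estimate that space consistently. Under the same hypotheses, $K$-means on those eigenvectors misclassifies a vanishing fraction of agents. The original proof has five steps and imports the Davis--Kahan theorem and Lemma~5.3 of \citet{LR}.

We prove the whole theorem without either import. The central observation is that the $K$-means cost of any clustering, evaluated on the oracle eigenvectors, is already an upper bound on its misclassification rate (Lemma~\ref{lem:round}). One line of algebra gives the bound, and the same line shows how to match clusters with types. The clustering part of the theorem then follows from the triangle inequality. The oracle part follows from one change of variables, and the perturbation part from a dimension count.

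Our argument draws on the literature on spectral clustering. The standard analysis is that of \citet{LR}, who extend \citet{RCY} and \citet{jin}; it remains in use, for instance in \citet{DW}. \citet{BJ} read the $K$-means cost as a distance between projections and use it to compare the output with a target partition; \citet[Proposition~4.1]{CW} give a centred form of that identity. The closest precedent for Lemma~\ref{lem:round} is \citet{meila}, who shows by a concavity argument that misclassification is locally equivalent to the $\chi^2$ distance between partitions. \citet[Theorem~2.8]{sinop} proves an operator-norm analogue by matching each cluster with its best partner. The perturbation step is not new: it is the projection-error argument found in \citet{LHZ}, followed by the usual Procrustes alignment \citep[see][]{VL}, and we write it out in full. What we add is the direct proof of Lemma~\ref{lem:round}, which we have not seen elsewhere, and the short proof of the theorem that it allows.

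\section{Set-up and Definitions}

There are $n$ agents. Each of $T$ draws partitions them into blocks, and $G_{ij}\in[0,1]$ is the fraction of draws in which $i$ and $j$ share a block. The matrix $G$ is positive semi-definite, because $y^\top Gy$ is the average over draws of $\sum_{\text{blocks }J}(\sum_{i\in J}y_i)^2$. How the blocks are formed will play no role.

Agent $i$ has type $\tau(i)\in\{1,\dots,K\}$, where $K\ge2$ is fixed. Type $k$ has $n_k\geq1$ members, and $p_n:=\min_k n_k/n$. The type-level kernel $S$, written $S_N^\Phi$ by \citet{seror}, is a fixed symmetric $K\times K$ matrix with entries in $[0,1]$. Suppressing the dependence on $n$, set
\[
E_{ik}:=\one\{\tau(i)=k\},\qquad H:=I-n^{-1}\one\one^\top,\qquad \Pi^\star:=ESE^\top,\qquad \mathcal V:=\col(HE).
\]
The space $\col(E)$ consists of the vectors that are constant within types. It contains $\one$, and $H$ removes the component along $\one$. So $\mathcal V$ is the $(K-1)$-dimensional space of type-constant vectors with zero sum.

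A \emph{basis matrix} of a subspace is a matrix whose columns form an orthonormal basis of it. If $U$ is a basis matrix of $\mathcal V$, then $UU^\top$ is the orthogonal projection on $\mathcal V$, which averages within types and subtracts the overall mean. The rows $u_i$ of $U$ therefore satisfy
\begin{equation}\label{eq:gram}
\langle u_i,u_j\rangle=\frac{\one\{\tau(i)=\tau(j)\}}{n_{\tau(i)}}-\frac1n .
\end{equation}

\begin{definition}[Misclassification]
A clustering is a map $c:\{1,\dots,n\}\to\{1,\dots,K\}$. Its clusters $C_\ell:=c^{-1}(\ell)$ may be empty. Its misclassification rate is
\[
\err(c):=\min_\sigma\ n^{-1}\,\#\{i:\sigma(c(i))\ne\tau(i)\},
\]
where $\sigma$ ranges over permutations of $\{1,\dots,K\}$. A matrix $Z\in\mathbb R^{n\times(K-1)}$ is $c$-constant if its rows satisfy $Z_i=Z_j$ whenever $c(i)=c(j)$.
\end{definition}

\begin{definition}[Spectral clustering]\label{def:sc}
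Order an orthonormal eigenbasis of $HGH$ by decreasing eigenvalue, breaking ties arbitrarily, and let $\Uh$ be a basis matrix for the span of the first $K-1$ vectors. Fix $\kappa\ge1$. Spectral clustering returns a clustering $c$ and a $c$-constant matrix $Z$ for which $\|\Uh-Z\|_F^2$ is at most $\kappa$ times its minimum over all such pairs.
\end{definition}

Exact $K$-means is the case $\kappa=1$. Taking $\kappa>1$ covers the approximate solutions allowed by \citet{LR}.

\section{From Least Squares to Misclassification}

Given a clustering $c$, let $f_{k\ell}$ be the fraction of the type-$k$ agents that lie in $C_\ell$. Thus $\sum_\ell f_{k\ell}=1$ and $\sum_k n_kf_{k\ell}=|C_\ell|$.

\begin{lemma}[Cost bounds error]\label{lem:round}
For every basis matrix $U$ of $\mathcal V$, every clustering $c$ and every $c$-constant $Z$,
\[
\err(c)\le\|U-Z\|_F^2 .
\]
\end{lemma}

\begin{proof}
A sum of squared distances to a common point is smallest at the mean. Hence, for a nonempty cluster $C_\ell$,
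\begin{align*}
\sum_{i\in C_\ell}\|u_i-Z_i\|^2
&\ge\sum_{i\in C_\ell}\langle u_i,u_i\rangle-\frac1{|C_\ell|}\sum_{i,j\in C_\ell}\langle u_i,u_j\rangle\\
&=\sum_k f_{k\ell}-\sum_k\frac{n_kf_{k\ell}}{|C_\ell|}\,f_{k\ell}
\;\ge\;\sum_k f_{k\ell}-\max_k f_{k\ell}.
\end{align*}
The equality is \eqref{eq:gram}, with the terms in $1/n$ cancelling, and the last step bounds an average by a maximum. For an empty cluster both ends are zero. Let $\sigma(\ell)$ be a type attaining the maximum, and sum over $\ell$:
\begin{equation}\label{eq:sum}
\|U-Z\|_F^2\;\ge\;\sum_{\ell=1}^K\bigl(1-f_{\sigma(\ell),\ell}\bigr).
\end{equation}
If $\sigma$ is a permutation, the right side adds up the misclassified fractions of the $K$ types under $\sigma$, so it is at least $\err(c)$. Otherwise two clusters $\ell\neq\ell'$ choose the same type $k$. All terms are nonnegative, and these two alone contribute $2-f_{k\ell}-f_{k\ell'}\ge1\ge\err(c)$.
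\end{proof}

\begin{remark}
When $\|U-Z\|_F^2<1$, the map $\sigma$ must be a permutation, so \eqref{eq:sum} bounds the sum of the type-by-type error rates. This is the stronger loss that \citet{LR} control. When $Z$ holds the means of $K$ nonempty clusters, $\|U-Z\|_F^2$ is the $\chi^2$ distance studied by \citet{meila}.
\end{remark}

\section{Finite-Type Recovery}

\subsection{Assumptions and main result}

The two hypotheses below are those of \citet{seror}. The first is Assumption~3 there, in the form used for finitely many types.

\begin{assumption}[Oracle approximation]\label{ass:oracle}
As $n,T\to\infty$,
\[
a_{nT}:=\frac1{n(n-1)}\sum_{i\ne j}|G_{ij}-\Pi^\star_{ij}|=o_p(1).
\]
\end{assumption}

\paragraph{The contrast-rank condition.}
Call $z\in\mathbb R^K$ a \emph{contrast} if its entries sum to zero. The condition is
\begin{equation}\label{eq:CRC}
z^\top Sz>0\quad\text{for all contrasts }z\ne0.\tag{CRC}
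\end{equation}
When it holds, the minimum $b$ of $z^\top Sz$ over unit contrasts is positive.

\begin{theorem}[Finite-type recovery; Theorem 4 of \citealp{seror}]\label{thm:main}
Suppose $\liminf_n p_n>0$, and let $U^\star$ be a basis matrix of $\mathcal V$.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Oracle characterisation.)} $H\Pi^\star H$ is positive definite on $\mathcal V$ if and only if \eqref{eq:CRC} holds. It then has exactly $K-1$ positive eigenvalues, and their eigenvectors span $\mathcal V$. Vectors in $\mathcal V$ are constant within types, and two rows of $U^\star$ coincide exactly when the two agents have the same type.
\item \emph{(Perturbation.)} Under \eqref{eq:CRC} and Assumption~\ref{ass:oracle},
\[
n^{-1}\|H(G-\Pi^\star)H\|_\op=o_p(1),
\]
and there are orthogonal matrices $R=R_n$ with $\|\Uh-U^\star R\|_F=o_p(1)$.
\item \emph{(Clustering.)} Under the hypotheses of (ii), any output $c$ of spectral clustering satisfies $\err(c)=o_p(1)$.
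\end{enumerate}
\end{theorem}

Appendix~\ref{app:proofs} gives the proof, with one step per item. A vector in $\mathcal V$ is determined by its $K$ type totals, which form a contrast. In these coordinates the oracle quadratic form is $S$ itself, which yields item~(i) and an eigengap of order $n$. Next, the oracle has rank $K-1$, so the $K$th eigenvalue of $HGH$ is no larger than the perturbation. Discarding all but $K-1$ eigenvectors therefore loses almost none of $\mathcal V$. Finally, the true types are a candidate clustering of small cost. The fitted matrix $Z$ is thus close to a basis matrix of $\mathcal V$, and Lemma~\ref{lem:round} applies.

\paragraph{Scope of the result.}
As in the original, Assumption~\ref{ass:oracle} is a hypothesis and is not derived from the partition rule. All inequalities in the proof hold realisation by realisation, so the types may be random as long as the share condition holds almost surely. Since GARP is never used, the proof also covers the $e$-GARP version \citep[Theorem~B.1]{seror}. Corollary~\ref{cor:rate} recovers the rates in Corollary~C.1 of that paper.

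\subsection{Discussion}

\paragraph{Comparison with the original proof.}
\citet{seror} obtains item~(i) and the eigengap from the spectrum of the auxiliary matrix $E^\top HE$. Working with type totals removes that matrix. The appeal to Davis--Kahan becomes a few lines, because the oracle has low rank and $G$ is positive semi-definite. The estimate of the distance between oracle centres is no longer needed.

\paragraph{Comparison with other routes.}
One could also make the original proof self-contained by inserting the proof of Lemma~5.3 of \citet{LR}. That route bounds the separation of the true centres, marks the agents whose fitted centre is off by at least half of it, and counts them by Markov's inequality. It then imposes a smallness condition so that each type keeps an unmarked agent, and matches labels by a pigeonhole argument. A recent variant based on majority labels (arXiv:2612.15700, Appendix~D.3) also passes through a separation bound and a smallness condition. The route through \citet{BJ} and \citet{meila} avoids centres but rests on Meil\u a's local comparison theorem. Lemma~\ref{lem:round} needs no separation bound, threshold, exceptional set or smallness condition: inequality~\eqref{eq:sum} both counts the errors and matches the labels.

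\section{Conclusion}

The finite-type recovery theorem rests on a change of variables, a dimension count, and the comparison of an average with a maximum. The last of these, Lemma~\ref{lem:round}, involves neither the kernel nor any bound on the type shares. It can be used in other spectral clustering problems whose population eigenspace consists of the centred group-constant vectors.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A:=H\Pi^\star H$, $B:=HGH$ and $\varepsilon:=\|B-A\|_\op$.

\medskip
\emph{Step 1: type totals (item (i)).}
The map $v\mapsto z=E^\top v$ is a linear bijection from $\mathcal V$ to the contrasts, with inverse $v_i=z_{\tau(i)}/n_{\tau(i)}$. Since $Hv=v$ on $\mathcal V$,
\begin{equation}\label{eq:totals}
v^\top Av=z^\top Sz,\qquad \|v\|^2=\sum_k\frac{z_k^2}{n_k}\le\frac{\|z\|^2}{np_n}.
\end{equation}
The first identity proves the equivalence with \eqref{eq:CRC}. The symmetric matrix $A=(HE)S(HE)^\top$ maps into $\mathcal V$ and vanishes on $\mathcal V^\perp$. Under \eqref{eq:CRC} it therefore has exactly $K-1$ positive eigenvalues, with eigenvectors spanning $\mathcal V$. By \eqref{eq:totals}, the smallest of them satisfies
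\begin{equation}\label{eq:gap}
\lambda\ge b\,p_n\,n.
\end{equation}
Rows $i$ and $j$ of $U^\star$ coincide exactly when $v_i=v_j$ for all $v\in\mathcal V$. This is equivalent to $\tau(i)=\tau(j)$, because $\mathcal V$ consists of type-constant vectors and contains the centred indicator of each type.

\medskip
\emph{Step 2: a dimension count (item (ii)).}
The entries of $G-\Pi^\star$ lie in $[-1,1]$. Its off-diagonal part thus has squared Frobenius norm at most $n^2a_{nT}$, and its diagonal part has operator norm at most $1$. As $\|H\|_\op=1$,
\begin{equation}\label{eq:noise}
\varepsilon/n\le\sqrt{a_{nT}}+1/n=o_p(1).
\end{equation}

Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $B$, and put $Q:=I-\Uh\Uh^\top$. The span of the first $K$ eigenvectors of $B$ has larger dimension than $\mathcal V$, so it contains a unit vector $y\perp\mathcal V$. Then $Ay=0$, and
\[
\|QB\|_\op=\mu_K\le y^\top By=y^\top(B-A)y\le\varepsilon .
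\]
Hence $\|QA\|_\op\le2\varepsilon$. Each column $v$ of $U^\star$ is a unit vector of $\mathcal V$, so $v=Aw$ for some $w$ with $\|w\|\le1/\lambda$. It follows that $\|Qv\|\le2\varepsilon/\lambda$.

To align the bases, take a singular value decomposition $U^{\star\top}\Uh=X\,\mathrm{diag}(s_1,\dots,s_{K-1})\,Y^\top$ and set $R:=XY^\top$. Since $0\le s_j\le1$,
\begin{equation}\label{eq:align}
\|\Uh-U^\star R\|_F^2=2\sum_j(1-s_j)\le2\sum_j(1-s_j^2)=2\|QU^\star\|_F^2\le\frac{8(K-1)\varepsilon^2}{\lambda^2}.
\end{equation}
This is $o_p(1)$ by \eqref{eq:gap}, \eqref{eq:noise} and the share condition.

\medskip
\emph{Step 3: the triangle inequality (item (iii)).}
The matrix $U^\star R$ is a basis matrix of $\mathcal V$, and so is $\tau$-constant. The pair $(\tau,U^\star R)$ is therefore a candidate in Definition~\ref{def:sc}, and the output $(c,Z)$ satisfies $\|\Uh-Z\|_F\le\sqrt\kappa\,\|\Uh-U^\star R\|_F$. By Lemma~\ref{lem:round},
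\begin{equation}\label{eq:final}
\err(c)\le\|U^\star R-Z\|_F^2\le(1+\sqrt\kappa)^2\,\|\Uh-U^\star R\|_F^2,
\end{equation}
which is $o_p(1)$ by Step~2.
\end{proof}

\begin{corollary}[Rates]\label{cor:rate}
Assume \eqref{eq:CRC}, and set $\gamma_n:=\lambda/n$ and $\eta_{nT}:=\varepsilon/n$. Then $\gamma_n\ge bp_n$, $\eta_{nT}\le\sqrt{a_{nT}}+1/n$, and
\[
\|\Uh-U^\star R\|_F\le\sqrt{8(K-1)}\,\frac{\eta_{nT}}{\gamma_n},
\qquad
\err(c)\le8(K-1)(1+\sqrt\kappa)^2\,\frac{\eta_{nT}^2}{\gamma_n^2}.
\]
If also $\liminf_np_n>0$, then $\err(c)\le32(K-1)(1+\sqrt\kappa)^2\,a_{nT}/\gamma_n^2$ for all large $n$.
\end{corollary}

\begin{proof}
The first four bounds are the inequalities in \eqref{eq:gap}--\eqref{eq:final}. They give $\err(c)\le L_n(a_{nT}+n^{-2})$, where $L_n:=16(K-1)(1+\sqrt\kappa)^2/\gamma_n^2$ is bounded under the share condition. If $\err(c)>0$, then $\err(c)\ge1/n$. Once $n\ge2L_n$, this implies $L_nn^{-2}\le\err(c)/2$, and hence $\err(c)\le2L_na_{nT}$.
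\end{proof}

\end{document}
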